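# Tight Dimension-free Private Mean Estimation with Additive Dependence on log(1/δ)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the number of samples needed to estimate the mean of a Gaussian with known covariance $\Sigma$ to Euclidean error $\alpha$ under $(\varepsilon,\delta)$-differential privacy. For every $\Sigma$, and for $\delta$ in the usual range, it is
$$\Theta\left(\frac{\operatorname{tr}\Sigma}{\alpha^2}+\frac{\operatorname{tr}\Sigma^{1/2}}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right).$$
In the middle term, the upper bound of Dagan, Jordan, Yang, Zakynthinou and Zhivotovskiy is larger by a factor $\sqrt{\log(1/\delta)}$, and their lower bound is smaller by a factor $\log^2d$. They left open whether the first factor can be removed. We also obtain the optimal dependence on the failure probability. When $\varepsilon$ is constant, or when $\alpha^2\gtrsim\|\Sigma\|$, a simple polynomial-time estimator attains the optimum for all subgaussian distributions. For the remaining parameters, a factor $\sqrt{\log(e/\varepsilon)}$ in the middle term suffices either to handle subgaussian data or to handle Gaussian data in polynomial time. For subgaussian data this factor cannot be improved in general.

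## 1 Introduction

Differential privacy [DMNS06] limits what a statistical procedure reveals about any one record, and its cost often grows with the dimension. A basic test case is mean estimation. Given $n$ independent samples from a distribution on $\mathbb R^d$ with mean $\mu$ and known covariance $\Sigma$, we want a private $\hat\mu$ with $\|\hat\mu-\mu\|\le\alpha$.

Dagan et al. [DJYZZ24] showed that for subgaussian data the cost is governed by the spectrum of $\Sigma$. Their main theorem gives an $(\varepsilon,\delta)$-differentially private (DP) estimator that needs
$$n=\tilde O\left(\frac{\operatorname{tr}\Sigma}{\alpha^2}+\frac{\operatorname{tr}\Sigma^{1/2}\sqrt{\log(1/\delta)}}{\alpha\varepsilon}+\frac{\log(1/\delta)}{\varepsilon}\right)\tag{1}$$
samples. They also prove a lower bound of order $\operatorname{tr}\Sigma^{1/2}/(\alpha\varepsilon\log^2d)$. Bound (1) is still the known-covariance benchmark in recent work [GLSUZ26].

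The factor $\sqrt{\log(1/\delta)}$ comes from the Gaussian mechanism, and it is necessary for worst-case bounded data [SU16]. For spherical Gaussians, exponential mechanisms avoid it, but their analyses compare volumes and require $n\gtrsim d/\varepsilon$. Dagan et al. point to this obstacle and leave the following problem open.

**Question.** *Can the dependence on $\delta$ be made additive without reintroducing the dimension? What is the exact order of the sample complexity?*

### 1.1 Our contributions

We answer both parts. For a failure probability $\beta$ and a factor $\kappa\ge1$, define
$$N(\kappa)=\frac{\operatorname{tr}\Sigma+\|\Sigma\|\log\frac1\beta}{\alpha^2}+\kappa\,\frac{\operatorname{tr}\Sigma^{1/2}+\|\Sigma\|^{1/2}\log\frac1\beta}{\alpha\varepsilon}+\frac{\log\frac1{\delta\beta}}{\varepsilon}.$$
Throughout, $\alpha>0$, $\varepsilon\in(0,1]$ and $\delta,\beta\in(0,1/100]$. An estimator is *accurate* for a family of distributions if $\Pr[\|\hat\mu-\mu\|\le\alpha]\ge1-\beta$ for each member. The notation $O,\Omega,\Theta$ hides only universal constants.

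**Theorem 1.1 (Upper bound).** *For every $\Sigma$, there is an $(\varepsilon,\delta)$-DP estimator that is accurate for $\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^d\}$ with $n=O(N(1))$ samples.*

**Theorem 1.2 (Lower bound).** *For every $\Sigma$, if $\delta\le\min\{\varepsilon^2,\beta,1/(500n)\}$, then any $(\varepsilon,\delta)$-DP estimator that is accurate for this family has $n=\Omega(N(1))$.*

Hence the sample complexity is $\Theta(N(1))$ whenever $\delta\le\min\{\varepsilon^2,\beta,1/(500N(1))\}$. This improves (1) even for spherical data. With $\Sigma=I_d$, $\alpha=0.01\sqrt d$ and constant $\beta$, the answer is $\Theta((\sqrt d+\log(1/\delta))/\varepsilon)$, whereas (1) contains the term $\sqrt{d\log(1/\delta)}/\varepsilon$.

The estimator behind (1) is efficient and applies to subgaussian data. We make the dependence on $\delta$ additive in these settings as well.

**Theorem 1.3 (Subgaussian data and running time, informal).**

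1. *If $\varepsilon=\Omega(1)$ or $\alpha^2=\Omega(\|\Sigma\|)$, then $O(N(1))$ samples suffice in polynomial time for all subgaussian distributions with covariance proxy $\Sigma$.*
2. *For all parameters, $O(N(\sqrt{\log(e/\varepsilon)}))$ samples suffice for these distributions. The factor $\sqrt{\log(e/\varepsilon)}$ cannot be replaced by one of smaller order as $\varepsilon\to0$.*
3. *For all parameters, $O(N(\sqrt{\log(e/\varepsilon)}))$ samples suffice in polynomial time for Gaussians.*

Part 1 covers the whole high-dimensional regime $n\le\operatorname{tr}\Sigma/\|\Sigma\|$, since there even non-private estimators have $\alpha^2=\Omega(\|\Sigma\|)$. Outside the range of part 1, we do not know how to attain $\kappa=1$ in polynomial time.

### 1.2 Techniques

**Small variances.** Under the Gaussian mechanism, adding a record changes the log-density of the output by a linear function. Its tails cause the factor $\sqrt{\log(1/\delta)}$. We *subtract* the scatter matrix of the data from the noise covariance. This contributes a negative quadratic term that dominates the linear one, so adding a record raises the density by at most a constant factor at every point. Subsampling then gives the reverse inequality. The parameter $\delta$ pays only for the event that the subsample is too small. Discarding data is affordable in the directions whose standard deviation is at most $\alpha$.

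**Large variances.** At most $\operatorname{tr}\Sigma^{1/2}/\alpha\lesssim n\varepsilon$ directions remain. On them we use an exponential mechanism whose test directions form a product of spheres, one for each scale of the spectrum. A uniform bound on the error of the score would be too weak. We instead compare the output distribution point by point with an explicit noise distribution, using the curvature of the spheres.

**Lower bound.** We use a fingerprinting argument with a Gaussian prior whose covariance is proportional to $\Sigma^{1/2}$, which treats all scales at once. Truncating all the test statistics jointly keeps $d$ out of the condition on $\delta$.

### 1.3 Related work

**Private Gaussian mean estimation.** The univariate problem was studied in [KV18]. For Mahalanobis error, see [KLSU19, AAK21, BGSUZ21, HKMN23]. The last three works achieve additive dependence on $\log(1/\delta)$ when $n\gtrsim d/\varepsilon$. For Euclidean error, noise shaped like $\Sigma^{1/2}$ appears in [ALNP23], which needs $n\gtrsim\sqrt d/\varepsilon$. Covariance-dependent bounds under pure DP, with $n\gtrsim d/\varepsilon$, appear in [CDMM26]. Gaucher et al. [GLSUZ26] rule out dimension-free rates when $\Sigma$ is unknown.

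**Tools from earlier work.** That subsampling turns one-sided privacy into ordinary privacy is due to Ghazi et al. [GKKMS24, Lemma 3.1]. Repetition with random stopping is from Liu and Talwar [LT19]. Our second mechanism is a robust form of the $K$-norm mechanism [HT10]. Scores built from robust one-dimensional estimates appear in [LKO22], and semidefinite scores combined with log-concave sampling appear in [HKM22]. Fingerprinting lower bounds for privacy originate in [BUV14]. We follow their score-based and Bayesian forms [CWZ23, Nar23].

**Comparison with [DJYZZ24].** That work removes outliers with FriendlyCore [TCKMS22] and adds Gaussian noise of a fixed shape. We keep the shape $\Sigma^{1/2}$ as one component of our noise, but the mechanism and its privacy proof are different. Their lower bound applies a spherical bound to one scale of the spectrum and is stated for means in a cube. Ours is for unrestricted means, which is the setting of both upper bounds.

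### 1.4 Organization

Section 2 collects preliminaries. Section 3 gives the subsampled estimator, and Section 4 completes the upper bounds. Section 5 proves the lower bounds, and Section 6 lists open problems.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $C$ for a universal constant that may change between lines. After a rotation, $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ with $\sigma_1\ge\dots\ge\sigma_d$. We may assume $\sigma_d>0$: for upper bounds add arbitrarily small Gaussian noise to each sample, and for lower bounds delete the null coordinates. Set
$$T=\operatorname{tr}\Sigma^{1/2},\qquad b=\log(1/\beta),\qquad R_t(\Gamma)=\operatorname{tr}\Gamma+t\|\Gamma\|.$$
Running times count real arithmetic operations and draws of uniform and Gaussian variables.

### 2.1 Differential privacy

An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all $X,X'\in(\mathbb R^d)^n$ that differ in one record. The guarantee transfers to the add/remove model: pad the input to at least $n$ records, and run $\mathcal A$ on a uniformly random ordered selection of $n$ of them.

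We use post-processing, basic composition and two other standard facts.

- *Group privacy.* If $X,X'$ differ in at most $r$ records, then $\Pr[\mathcal A(X)\in E]\le e^{\varepsilon r}(\Pr[\mathcal A(X')\in E]+\delta/\varepsilon)$.
- *Exponential mechanism* [MT07]. If changing a record changes $F(\theta)$ by at most $s$ for every $\theta$, then sampling from the density proportional to $e^{-F}$ is $(2s,0)$-DP.

### 2.2 Concentration bounds

A random vector $X$ is subgaussian with *proxy* $\Gamma$ if $\mathbb Ee^{\langle v,X-\mathbb EX\rangle}\le e^{v^\top\Gamma v/2}$ for all $v$.

**Lemma 2.1 ([HKZ12]).** *If $Z$ has mean zero and proxy $\Gamma$, then with probability at least $1-e^{-t}$,*
$$\|Z\|\le\sqrt{\operatorname{tr}\Gamma}+\sqrt{2t\|\Gamma\|}\le\sqrt{3R_t(\Gamma)}.$$

**Lemma 2.2 ([KL17]).** *For independent $Z_i\sim\mathcal N(0,\Gamma)$ and $t\ge1$, with probability at least $1-e^{-t}$,*
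$$\Big\|\frac1n\sum_{i=1}^nZ_iZ_i^\top-\Gamma\Big\|\le C\Big(\sqrt{\|\Gamma\|R_t(\Gamma)/n}+R_t(\Gamma)/n\Big).$$

The next three lemmas are versions of standard symmetrization, contraction [LT91] and variational [Zhi24] arguments. Appendix A proves them in the form we need.

**Lemma 2.3.** *If a real variable $u$ has proxy $1$ and $f$ is $\ell$-Lipschitz, then $\mathbb Ee^{\lambda(f(u)-\mathbb Ef(u))}\le e^{\lambda^2\ell^2}$.*

**Lemma 2.4.** *Let $V$ be compact, $g$ continuous on $V$, and $\phi$ 1-Lipschitz with $\phi(0)=0$. For i.i.d. subgaussian $Y_i$, independent uniform signs $\xi_i$ and $\lambda>0$,*
$$\mathbb E\exp\max_{v\in V}\Big[g(v)-\lambda\sum_i\big(\phi(\langle v,Y_i\rangle)-\mathbb E\phi(\langle v,Y_i\rangle)\big)\Big]\le\mathbb E\exp\max_{v\in V}\Big[g(v)+2\lambda\sum_i\xi_i\langle v,Y_i\rangle\Big].$$

**Lemma 2.5.** *If $y$ has mean zero and proxy $sI$, then for all $D\succ0$, $w_0$ and $r$,*
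$$\mathbb E\exp\sup_{\|w\|\le r}\Big[\langle w,y\rangle-\tfrac12(w-w_0)^\top D^{-1}(w-w_0)\Big]\le e^{s(r^2+\operatorname{tr}D)/2}.$$

## 3 An efficient algorithm with additive dependence on log(1/δ)

For nonempty $S\subseteq[n]$, let
$$\mu_S=\frac1{|S|}\sum_{i\in S}X_i,\qquad W_S=\sum_{i\in S}(X_i-\mu_S)(X_i-\mu_S)^\top.$$

> **Algorithm 1: Averaging with deflated noise**
>
> Set $p=\varepsilon/24$, $m=pn$ and $M=128(m\Sigma+T\Sigma^{1/2})$. Call $S$ *admissible* if $|S|\ge m/2$ and $W_S\preceq M/2$. Repeat the following round until it returns.
>
> 1. With probability $\beta/(1+\beta)$, return $\bot$.
> 2. Form $S$ by including each $i\in[n]$ independently with probability $p$.
> 3. If $S$ is admissible, return $\hat\mu\sim\mathcal N\big(\mu_S,(M-W_S)/m^2\big)$.

**Theorem 3.1.** *Suppose $m\ge8\log(1/(\delta\beta))$. Then Algorithm 1 is $(\varepsilon,\delta)$-DP. If the samples are i.i.d. with mean $\mu$ and proxy $\Sigma$, then with probability at least $1-6\beta$ it returns in the first round and*
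$$\|\hat\mu-\mu\|\le C\left(\sqrt{\frac{R_b(\Sigma)}{n\varepsilon}}+\frac T{n\varepsilon}\right).\tag{2}$$

A round takes $O(nd^2+d^3)$ time, and on every input the expected number of rounds is at most $1+1/\beta$. Since $R_b(\Sigma)\le\sigma_1(T+\sigma_1b)$, the theorem gives sample complexity $O(N(1))$ when $\varepsilon=\Omega(1)$ or $\alpha=\Omega(\sigma_1)$. This is part 1 of Theorem 1.3.

### 3.1 Accuracy analysis

We prove a more detailed bound, which Section 4 also uses.

**Lemma 3.2.** *In the setting of Theorem 3.1, there is an event $\mathcal E$ of probability at least $1-4\beta$ on which the first round returns a vector. For every fixed matrix $L$ with $d$ rows and every $t>0$,*
$$\Pr\big[\mathcal E\text{ and }\|L^\top(\hat\mu-\mu)\|^2>12R_t(L^\top ML)/m^2\big]\le2e^{-t}.$$

*Proof.* Let $\mathcal E$ be the event that the first round passes step 1 and draws an admissible set. By Chernoff's bounds, $m/2\le|S|\le2m$ except with probability $e^{-m/8}+e^{-m/3}\le2\beta$.

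Fix such an $S$, and let $B$ have columns $M^{-1/2}(X_i-\mu)$ for $i\in S$. For a unit vector $u$, the vector $Bu$ has proxy $\Gamma=M^{-1}\Sigma$. The choice of $M$ gives $\operatorname{tr}\Gamma\le1/128$ and $\|\Gamma\|\le1/(128m)$. Lemma 2.1 with $t=4.5m$ yields $\|Bu\|\le4/\sqrt{128}$. A union bound over a $1/2$-net of size at most $5^{2m}$ shows that $\|B\|\le8/\sqrt{128}$ except with probability $e^{-m}\le\beta$. In that case
$$W_S\preceq M^{1/2}BB^\top M^{1/2}\preceq M/2.$$
Including step 1, we get $\Pr[\mathcal E]\ge1-4\beta$.

Given $S$ with $|S|\ge m/2$, the vector $\mu_S-\mu$ has proxy $2\Sigma/m\preceq M/m^2$. Given the data and an admissible $S$, the vector $\hat\mu-\mu_S$ also has proxy $M/m^2$. Apply Lemma 2.1 to the images of both vectors under $L^\top$. ∎

For (2), take $L=I$ and $t=b$. We have $R_b(M)=128(mR_b(\Sigma)+T^2+b\sigma_1T)$, and $b\sigma_1T\le T^2+mb\sigma_1^2$ because $b\le m$.

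### 3.2 Privacy analysis

The data are now arbitrary. Let $f_S$ be the density used in step 3 if $S$ is admissible, and let $f_S=0$ otherwise.

**Lemma 3.3.** *If $|S|\ge m/2$ and $i\notin S$, then $f_{S\cup\{i\}}(\theta)\le11f_S(\theta)$ for every $\theta$.*

*Proof.* Write $S'=S\cup\{i\}$, $s=|S|$ and $z=X_i-\mu_S$. Then
$$\mu_{S'}=\mu_S+\frac z{s+1},\qquad W_{S'}=W_S+\frac s{s+1}zz^\top.$$
We may assume that $S'$ is admissible, and then $S$ is admissible too. Up to a factor independent of $S$, the density $f_S(\theta)$ equals $\det(M-W_S)^{-1/2}e^{-J_S(\theta)}$, where
$$J_S(\theta)=\max_v\Big[\langle v,\theta-\mu_S\rangle-\frac{v^\top(M-W_S)v}{2m^2}\Big].$$
For fixed $v$, passing from $S$ to $S'$ changes the bracket by
$$-\frac{\langle v,z\rangle}{s+1}+\frac{s\langle v,z\rangle^2}{2m^2(s+1)}\ \ge\ -\frac{m^2}{2s(s+1)}\ \ge\ -2.$$
Hence $J_{S'}\ge J_S-2$.

The matrix $W_{S'}-W_S$ has rank at most one, and $W_{S'}-W_S\preceq M/2\preceq M-W_{S'}$. Therefore $\det(M-W_S)\le2\det(M-W_{S'})$. The density ratio is at most $\sqrt2e^2<11$. ∎

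*Proof of privacy in Theorem 3.1.* Let $X,X'$ differ in record $i$. Put $q_X=\mathbb E_Sf_S$, and let $q_0=\mathbb E_Sf_{S\setminus\{i\}}$, which is the same for both data sets. By Lemma 3.3,
$$(1-p)q_0\le q_X\le(1+10p)q_0+r_X,$$
where $r_X\ge0$ collects the sets with $i\in S$ and $|S\setminus\{i\}|<m/2$. Its mass satisfies
$$\int r_X\le p\Pr\big[|S\setminus\{i\}|<m/2\big]\le\frac p{1-p}\Pr\big[|S|<m/2\big]\le\frac{p\,\delta\beta}{1-p}=:\eta.$$
The same bounds hold for $X'$. Let $\lambda=(1+10p)/(1-p)\le e^{\varepsilon/2}$. Then $q_X\le\lambda q_{X'}+r_X$, and symmetrically. Also $\eta\le\delta\beta$ and $\eta\le(\lambda-1)\beta$.

Let $Q_X$ be the measure with density $q_X$ on $\mathbb R^d$ and an atom of mass $\beta$ at $\bot$, and let $|Q_X|\ge\beta$ be its total mass. The rounds are independent and identically distributed, so the output law is $Q_X/|Q_X|$. We have $Q_X(E)\le\lambda Q_{X'}(E)+\eta$ for every $E$, and
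$$|Q_{X'}|\le\beta+\lambda\int q_X+\eta\le\lambda|Q_X|.$$
Consequently
$$\frac{Q_X(E)}{|Q_X|}\le\lambda^2\frac{Q_{X'}(E)}{|Q_{X'}|}+\frac\eta\beta\le e^\varepsilon\frac{Q_{X'}(E)}{|Q_{X'}|}+\delta.\qquad∎$$

## 4 Handling large variances

The first term of (2) has $n\varepsilon$ where we want $n$. This section removes that loss, proving Theorem 1.1 and the remaining upper bounds of Theorem 1.3.

**Theorem 4.1.** *In each of the following cases there is an accurate $(\varepsilon,\delta)$-DP estimator whenever $n\ge CN(\kappa)$.*

- *(a) Gaussian data with covariance $\Sigma$, and $\kappa=1$.*
- *(b) Subgaussian data with proxy $\Sigma$, and $\kappa=\sqrt{\log(e/\varepsilon)}$.*
- *(c) Gaussian data with covariance $\Sigma$, and $\kappa=\sqrt{\log(e/\varepsilon)}$, with expected time polynomial in $n$, $d$ and $1/\beta$.*

### 4.1 The refinement step

The main subroutine improves a coarse estimate on a set of $k$ coordinates. In Sections 4.1–4.3, the symbols $\Sigma$, $T$ and $\sigma_1\ge\dots\ge\sigma_k$ refer only to those coordinates.

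The input is a parameter $\rho\in(0,1]$ and whitened, recentered samples $Y_i=\omega+Z_i$. The $Z_i$ are i.i.d. with mean zero and proxy $I$, and they are standard Gaussian in cases (a) and (c). The offset $\omega$ may be random. It is independent of the $Z_i$ and satisfies $\|\omega\|\le1$. In case (c) we also assume that $\rho$ is below a small universal constant and that, for all fixed $L$ and $t>0$,
$$\Pr\big[\|L^\top\omega\|^2>R_t(L^\top L)/(100n\rho)\big]\le2e^{-t}.\tag{3}$$

**Test directions.** Divide the coordinates into blocks $B_j=\{i:2^{-j}\sigma_1<\sigma_i\le2^{1-j}\sigma_1\}$, $j\ge1$, and keep the nonempty ones. To each block of size one, append a dummy coordinate with the same $\sigma_i$, filled with fresh $\mathcal N(0,1)$ values and dropped from the output. This preserves the assumptions and at most doubles $T$. We may therefore assume $d_j:=|B_j|\ge2$.

Let $T_j=\sum_{i\in B_j}\sigma_i$. Choose $a_j>0$ with $a_j^2$ proportional to $T_j/T+2^{-j}$ and $\sum_ja_j^2=1$. Then
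$$a_j^2\ge\tfrac12(T_j/T+2^{-j}).\tag{4}$$
Write $v_j$ and $Q_{jj}$ for the restrictions of a vector and a matrix to $B_j$, and define
$$V=\{v:\|v_j\|=a_j\ \forall j\},\qquad\tilde V=\{(v,Q):Q\succeq vv^\top,\ \operatorname{tr}Q_{jj}=a_j^2\ \forall j\}.$$
Every $v\in V$ is a unit vector. Put $\|x\|_V=\max_{v\in V}\langle v,x\rangle=\sum_ja_j\|x_j\|$.

**Scores.** Let $K=2$ in case (a), and $K=K(\rho):=1+\sqrt{2\log(2/\rho)}$ otherwise. Let $\phi$ clip a real number to $[-K,K]$. In cases (a) and (b), set
$$F(\theta)=n\rho\max_{v\in V}\Big[\langle v,\theta\rangle-h\Big(\frac1n\sum_i\phi(\langle v,Y_i\rangle)\Big)\Big].$$
In case (b), $h$ is the identity. In case (a), let $g(t)=\mathbb E\phi(t+\zeta)$ with $\zeta\sim\mathcal N(0,1)$, and note that $g'(t)=\Pr[|t+\zeta|\le2]\ge1/2$ on $[-1,1]$. Take $h=g^{-1}$ on $[g(-1),g(1)]$, extended continuously by constants. In both cases $h$ is nondecreasing and 2-Lipschitz.

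In case (c), set
$$F(\theta)=n\rho\max_{(v,Q)\in\tilde V}\Big[\langle v,\theta\rangle-\frac1K-\frac1n\sum_i\max\Big\{\langle v,Y_i\rangle-\frac{Y_i^\top QY_i}K,\,-2K\Big\}\Big].$$

> **Algorithm 2: Refinement**
>
> Return $\hat\omega$ drawn from the density proportional to $e^{-F}$.

**Lemma 4.2.** *Algorithm 2 is $(8K\rho,0)$-DP. Under the assumptions above, with probability at least $1-17\beta$,*
$$\|\Sigma^{1/2}(\hat\omega-\omega)\|\le C\Big(\frac{T+\sigma_1b}{n\rho}+\sigma_1\rho\Big).$$

### 4.2 Accuracy analysis

Let $\nu$ be the probability measure with density proportional to $e^{-n\rho\|x\|_V}$, and put
$$\Delta(x)=F(\omega+x)-n\rho\|x\|_V.$$
Given the data and $\omega$, the law of $\hat\omega-\omega$ is proportional to $e^{-\Delta}\nu$.

For $x$ with all blocks nonzero, let $v_x\in V$ have blocks $a_jx_j/\|x_j\|$. Let $H=H_x$ be the diagonal matrix equal to $\|x_j\|/a_j$ on $B_j$. Expanding the square in each block gives
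$$\langle v,x\rangle-\|x\|_V=-\tfrac12(v-v_x)^\top H(v-v_x)\qquad(v\in V).\tag{5}$$
Call $x$ *regular* if $\operatorname{tr}H^{-1}\le4n\rho$.

**Lemma 4.3.** *The regular points have $\nu$-measure at least $1/2$. For every $t>0$,*
$$\nu\Big\{x:\|\Sigma^{1/2}x\|>\frac{8(T+\sigma_1(t+3))}{n\rho}\Big\}\le e^{-t}.$$

*Proof.* Under $\nu$, the variable $\gamma_j=n\rho a_j\|x_j\|$ has the Gamma distribution with shape $d_j$ and scale 1. Since $\mathbb E\gamma_j^{-1}=1/(d_j-1)\le2/d_j$,
$$\mathbb E\operatorname{tr}H^{-1}=n\rho\sum_ja_j^2d_j\,\mathbb E\gamma_j^{-1}\le2n\rho.$$
Markov's inequality gives the first claim.

Since $\mathbb Ee^{\gamma_j/2}=2^{d_j}$, with probability at least $1-e^{-t}$ we have $\gamma_j\le2(d_j+t+j)$ for all $j$. Put $s_j=2^{1-j}\sigma_1$, so that $s_jd_j\le2T_j$. On this event, (4) gives
$$(n\rho)^2\|\Sigma^{1/2}x\|^2\le8\sum_j\frac{s_j^2(d_j^2+(t+j)^2)}{a_j^2}\le64T^2+64\sigma_1^2\sum_{j\ge1}2^{-j}(t+j)^2.$$
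The last sum equals $t^2+4t+6\le(t+3)^2$. ∎

**Lemma 4.4.** *In all three cases, there is $\Lambda\le C(n\rho^2+b)$ such that*

- *(I) $\mathbb Ee^{-\Delta(x)}\le e^\Lambda$ for every $x$ with nonzero blocks;*
- *(II) $\Pr[\Delta(x)>\Lambda]\le4\beta$ for every regular $x$.*

*Proof in cases (a) and (b).* Condition on $\omega$. For $v\in V$,
$$\big|h(\mathbb E\phi(\langle v,Y_1\rangle))-\langle v,\omega\rangle\big|\le\rho.$$
Indeed, the left side is zero in case (a), and in case (b) it is at most $\int_{K-1}^\infty2e^{-t^2/2}dt\le\rho$. Let $U(v)=\frac1n\sum_i\phi(\langle v,Y_i\rangle)-\mathbb E\phi(\langle v,Y_1\rangle)$. The properties of $h$ give
$$-\rho+2\min\{U(v),0\}\le h\Big(\frac1n\sum_i\phi(\langle v,Y_i\rangle)\Big)-\langle v,\omega\rangle\le\rho+2\max\{U(v),0\}.\tag{6}$$

For (I), choose $v=v_x$ in the definition of $F$. By (6) and Lemma 2.3,
$$\mathbb Ee^{-\Delta(x)}\le e^{n\rho^2}\big(1+\mathbb Ee^{2n\rho U(v_x)}\big)\le2e^{5n\rho^2}.$$

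For (II), combine (5), (6) and Lemma 2.4 with $\lambda=2\rho$. With $y=\frac4n\sum_i\xi_iY_i$, we obtain
$$\mathbb Ee^{\Delta(x)}\le e^{n\rho^2}\Big(1+\mathbb E\exp\max_{v\in V}n\rho\big[\langle v,y\rangle-\tfrac12(v-v_x)^\top H(v-v_x)\big]\Big).$$
We have $\mathbb Ee^{\langle u,\xi_iY_i\rangle}\le\cosh(\langle u,\omega\rangle)e^{\|u\|^2/2}\le e^{\|u\|^2}$, so $y$ has proxy $(32/n)I$. Apply Lemma 2.5 with $w=n\rho v$, $w_0=n\rho v_x$, $r=n\rho$ and $D=n\rho H^{-1}$. Regularity gives $\operatorname{tr}D\le4n^2\rho^2$, and hence $\mathbb Ee^{\Delta(x)}\le2e^{81n\rho^2}$. Markov's inequality gives (II). ∎

*Proof in case (c).* For (I), condition on $\omega$ and choose $(v,Q)=(v_x,v_xv_x^\top)$. Each summand in $F$ becomes $\chi(u)$, where
$$\chi(u)=\max\{u-u^2/K,-2K\},\qquad u=\langle v_x,\omega\rangle+\zeta,\qquad\zeta\sim\mathcal N(0,1).$$
The function $\chi$ equals $u-u^2/K$ on $[-K,2K]$ and is constant outside, so it is 3-Lipschitz. Moreover,
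$$\mathbb E\big[\chi(u)-u+u^2/K\big]\le\frac2K\mathbb E\big[u^2\mathbf 1_{|u|>K}\big]\le\frac8K\mathbb E\big[\zeta^2\mathbf 1_{|\zeta|>K-1}\big]\le7\rho.$$
The last step uses $\mathbb E[\zeta^2\mathbf 1_{|\zeta|>r}]\le4re^{-r^2/2}/\sqrt{2\pi}$ for $r\ge1$. As $\mathbb Eu^2\ge1$, it follows that $1/K+\mathbb E\chi(u)\le\langle v_x,\omega\rangle+7\rho$. Lemma 2.3 then gives $\mathbb Ee^{-\Delta(x)}\le e^{16n\rho^2}$.

For (II), let $\bar Z=\frac1n\sum_iZ_i$ and $\Psi=\frac1n\sum_iY_iY_i^\top-I$. Dropping the truncation at $-2K$ and using $\operatorname{tr}Q=1$,
$$\frac{\Delta(x)}{n\rho}\le\max_{(v,Q)\in\tilde V}\Big[\langle v,x\rangle-\|x\|_V-\langle v,\bar Z\rangle+\frac{\operatorname{tr}(Q\Psi)}K\Big].\tag{7}$$
Let $\tau=C_1(\rho+b/(n\rho))$ for a large constant $C_1\ge3$, and define the $k\times(k+1)$ matrix
$$L=\big[\,\tau^{-1/2}v_x,\ (H+\tau I)^{-1/2}\,\big].$$
Then $\|L\|^2\le2/\tau$, and regularity gives $R_b(L^\top L)\le4n\rho+3b/\tau\le5n\rho$. By (3) and Lemmas 2.1 and 2.2, with probability at least $1-4\beta$,
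$$\|L^\top\omega\|^2\le\tfrac1{20},\qquad\|L^\top\bar Z\|^2\le15\rho,\qquad\|L^\top\Psi_0L\|\le C\big(\sqrt{10/C_1}+5\rho\big),$$
where $\Psi_0=\frac1n\sum_iZ_iZ_i^\top-I$. Since $\Psi\preceq\Psi_0+2\omega\omega^\top+\bar Z\bar Z^\top$, these bounds imply $L^\top\Psi L\preceq I/4$ when $C_1$ is large and $\rho$ is small.

Fix such data and any $(v,Q)\in\tilde V$. Let $\mathbf v$ be an auxiliary random vector with mean $v$ and second moment $Q$. Put
$$\mathbf w=\mathbf v-v_x,\qquad q=\mathbb E\,\mathbf w^\top H\mathbf w,\qquad\mathbf z=\big(\sqrt\tau,\ (H+\tau I)^{1/2}\mathbf w\big).$$
The expansion behind (5) gives $\langle v,x\rangle-\|x\|_V=-q/2$. Also $\mathbf v=L\mathbf z$, and $\mathbb E\|\mathbf z\|^2\le q+5\tau$ because $\mathbb E\|\mathbf w\|^2\le4$. Therefore
$$-\langle v,\bar Z\rangle\le\|L^\top\bar Z\|^2+\tfrac14\mathbb E\|\mathbf z\|^2,\qquad\operatorname{tr}(Q\Psi)\le\tfrac14\mathbb E\|\mathbf z\|^2.$$
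Since $K\ge1$, the bracket in (7) is at most $-q/2+15\rho+(q+5\tau)/2=15\rho+5\tau/2$. This proves (II). ∎

*Proof of accuracy in Lemma 4.2.* By (II), Fubini's theorem and Markov's inequality, with probability at least $1-16\beta$ the regular points with $\Delta>\Lambda$ have $\nu$-measure at most $1/4$. On that event $\int e^{-\Delta}d\nu\ge e^{-\Lambda}/4$. By (I), every fixed set $A$ then satisfies
$$\Pr[\hat\omega-\omega\in A]\le16\beta+4e^\Lambda\,\mathbb E\int_Ae^{-\Delta}d\nu\le16\beta+4e^{2\Lambda}\nu(A).$$
Take for $A$ the set in Lemma 4.3 with $t=2\Lambda+\log(4/\beta)$. ∎

### 4.3 Privacy analysis and running time

In cases (a) and (b), changing a record changes the argument of $h$ by at most $2K/n$. In case (c), every summand lies in $[-2K,K/4]$, because $Y_i^\top QY_i\ge\langle v,Y_i\rangle^2$. In all cases $F$ changes by at most $4K\rho$, so the exponential mechanism is $(8K\rho,0)$-DP. This completes the proof of Lemma 4.2.

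On every input we have $|F(\theta)-n\rho\|\theta\|_V|\le3Kn\rho$, so $e^{-F}$ is integrable. The function $F$ is also convex and $n\rho$-Lipschitz. In case (c), evaluating it means maximizing a concave function over $\tilde V$, which is a semidefinite program with bounded feasible set.

We use the following standard consequence of log-concave sampling [LV06]. Suppose $F$ is convex and $A$-Lipschitz on $\mathbb R^k$, and $F(\theta)\ge F(0)+\|\theta\|/A-A$. Then the density proportional to $e^{-F}$ can be sampled to total variation error $\eta$ with $\operatorname{poly}(k,A,\log(1/\eta))$ operations and evaluations of $F$, each to polynomially many bits.

By (4), $a_j^2\ge\sigma_k/(4\sigma_1)$, so $\|\theta\|_V\ge\sqrt{\sigma_k/(4\sigma_1)}\,\|\theta\|$. Hence in case (c), Algorithm 2 can be simulated to error $\eta$ in time polynomial in $n$, $k$, $1/\rho$, $\sigma_1/\sigma_k$ and $\log(1/\eta)$.

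### 4.4 Proof of Theorem 4.1

We return to all $d$ coordinates. Let $\rho=c_0\varepsilon/\kappa$ for a small constant $c_0$. Split the sample into two halves, each of size $n\ge C_2N(\kappa)$, where $C_2$ is large in terms of $c_0$. It suffices to obtain error $C\alpha$ with failure probability $C\beta$, since rescaling $\alpha$ and $\beta$ changes $N(\kappa)$ by a constant factor.

Put $s_\ell=2^\ell\alpha/\rho$, and partition the coordinates into
$$I_{\rm bot}=\{i:\sigma_i\le\alpha\},\qquad I_0=\{i:\alpha<\sigma_i\le s_0\},\qquad I_\ell=\{i:s_{\ell-1}<\sigma_i\le s_\ell\}\quad(\ell\ge1).$$
Empty sets are skipped. Let $I_{\rm top}=\bigcup_{\ell\ge0}I_\ell$, and let $\ell_*$ be the largest index with $I_{\ell_*}\ne\emptyset$. Set $(\rho_0,\beta_0)=(\rho,\beta)$, and for $\ell\ge1$ set
$$\beta_\ell=2^{\ell-\ell_*}\beta,\qquad\rho_\ell=\sqrt{\big(|I_\ell|+\log(1/\beta_\ell)\big)/n}.$$
For $\ell\ge1$ we have $s_\ell\le2\sigma_i$ for $i\in I_\ell$, and $s_\ell\le2^{\ell-\ell_*+1}\sigma_1$. Therefore
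$$\sum_{\ell\ge1}s_\ell^2\rho_\ell^2\le\frac{8R_b(\Sigma)}n\le\alpha^2,\qquad\text{and in particular}\qquad\rho_\ell\le2^{-\ell}\rho.\tag{8}$$

> **Algorithm 3: The full estimator**
>
> 1. On the first half, run Algorithm 1 with parameters $(\varepsilon/2,\delta/2,\beta)$ on the coordinates $I_{\rm bot}$. Use its output as $\hat\mu$ on these coordinates.
> 2. In both halves, divide each coordinate $i\in I_{\rm top}$ by $\sigma_i$. On the first half, run Algorithm 1 on these coordinates with proxy $I$ and the same parameters. Call the output $c$.
> 3. Subtract $c$ from the rescaled second half. Run Algorithm 2 on each $I_\ell$ with parameter $\rho_\ell$, and concatenate the outputs into $\hat\omega$.
> 4. Set $\hat\mu_i=\sigma_i(c_i+\hat\omega_i)$ for $i\in I_{\rm top}$, and return $\hat\mu$.
>
> If either call to Algorithm 1 returns $\bot$, stop and return $0$.

*Accuracy.* On $I_{\rm bot}$, the proxy has trace at most $\alpha T$ and norm at most $\alpha^2$. By (2), with probability at least $1-6\beta$ the error there is at most
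$$C\Big(\sqrt{\frac{\alpha T+\alpha^2b}{n\varepsilon}}+\frac T{n\varepsilon}\Big)\le C\alpha.$$

In step 2 the dimension is $|I_{\rm top}|\le T/\alpha\le m$, where $m=n\varepsilon/48$, so $M\preceq256mI$. Let $\omega$ be the rescaled mean minus $c$. By Lemma 3.2 and the choice of $C_2$, the event $\mathcal E\cap\{\|\omega\|\le1\}$ has probability at least $1-6\beta$. For the analysis, replace $\omega$ by zero outside this event, which costs at most $6\beta$ in probability. The resulting offset is independent of the second half and has norm at most 1. By Lemma 3.2, if $c_0$ is small, its restriction to each $I_\ell$ satisfies (3) with parameter $\rho_\ell\le\rho$.

Now apply Lemma 4.2 to each $I_\ell$ with failure parameter $\beta_\ell$. The error on $I_0$ is at most
$$C\Big(\frac{T+\sigma_1b}{n\rho}+s_0\rho\Big)\le C\alpha.$$
For $\ell\ge1$, the choice of $\rho_\ell$ makes the error on $I_\ell$ at most $Cs_\ell\rho_\ell$. By (8), the squares of these errors sum to at most $C\alpha^2$. Finally, $\sum_{\ell\ge0}\beta_\ell\le3\beta$.

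*Privacy.* A change in the first half is protected by composition of steps 1 and 2. For a change in the second half, condition on the outputs of those steps. Step 3 is then pure DP. By (8), its parameter in case (a) is at most $32\rho\le\varepsilon$. In the other cases $rK(r)$ is increasing on $(0,1]$, so the parameter is at most
$$8\sum_{\ell\ge0}2^{-\ell}\rho\big(K(\rho)+\sqrt{2\ell}\big)\le C\rho K(\rho)\le Cc_0\sqrt{\log(e/c_0)}\,\varepsilon\le\varepsilon.$$

*Running time in case (c).* If $I_{\rm top}$ is nonempty, then every $1/\rho_\ell$ is at most $n$, as is the ratio of any two standard deviations within one $I_\ell$. Simulate each call to Algorithm 2 to total variation error $\min\{\delta,\beta\}/(4d)$. This takes polynomial time, adds at most $\beta$ to the failure probability, and leaves step 3 $(\varepsilon,\delta)$-DP. ∎

## 5 Lower bounds

### 5.1 The trace term

**Theorem 5.1.** *If $\delta\le\min\{\varepsilon^2,1/(500n)\}$, then every $(\varepsilon,\delta)$-DP estimator that is accurate for $\{\mathcal N(\mu,\Sigma):\mu\in\mathbb R^d\}$ has $n\ge T/(240\alpha\varepsilon)$.*

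Some condition of the form $\delta\lesssim1/n$ is needed. At $\delta=1/n$ one may publish a random record, whose error is $O(\sqrt{\operatorname{tr}\Sigma})$.

*Proof.* Draw $\mu\sim\mathcal N(0,\tau\Sigma^{1/2})$ with $\tau=100\alpha^2/T$, so that $\mathbb E\|\mu\|^2=100\alpha^2$. Let $u=\hat\mu/\|\hat\mu\|$, or a fixed unit vector if $\hat\mu=0$. Define
$$g_i=\Sigma^{-1/2}(X_i-\mu),\qquad U=\sum_i\langle u,g_i\rangle.$$

*Accuracy makes $U$ large.* When the estimator succeeds, $\langle u,\mu\rangle\ge\|\hat\mu\|-\alpha\ge\|\mu\|-2\alpha$. In any case $\langle u,\mu\rangle\ge-\|\mu\|$. Jensen's inequality, applied to the vector $(|\mu_j|)_j$, gives $\mathbb E\|\mu\|\ge10\alpha\sqrt{2/\pi}$. Hence
$$\mathbb E\langle u,\mu\rangle\ge0.98\,\mathbb E\|\mu\|-2\alpha\ge5\alpha.$$
The posterior of $\mu$ is Gaussian with precision $P=n\Sigma^{-1}+\Sigma^{-1/2}/\tau$ and mean $P^{-1}\Sigma^{-1}\sum_iX_i$. Therefore, given the data and $u$,
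$$\sum_ig_i-\frac\mu\tau=\Sigma^{1/2}\Big(\Sigma^{-1}\sum_iX_i-P\mu\Big)\sim\mathcal N\big(0,\ nI+\Sigma^{1/2}/\tau\big).$$
Using $\sigma_1\le T$, we obtain
$$\mathbb EU\ge\frac T{20\alpha},\qquad\sqrt{\mathbb EU^2}\le\frac{10\alpha}\tau+\sqrt{n+\frac{\sigma_1}\tau}\le\frac T{5\alpha}+\sqrt n.\tag{9}$$

*Privacy makes $U$ small.* Let $u^{(i)}$ be the normalized output when $X_i$ is replaced by a fresh sample. The standard Gaussian vector $g_i$ is independent of $(u^{(i)},(g_j)_{j\ne i})$. Conditionally on $\mu$ and all the samples, the laws of $u$ and $u^{(i)}$ satisfy the DP inequalities.

Let $B=\sqrt{2\log(1/\delta)}$ and $\mathcal G=\{\max_j|\langle u,g_j\rangle|\le B\}$. Comparing $u$ with each $u^{(j)}$ gives $\Pr[\mathcal G^c]\le n(2e^\varepsilon\delta+\delta)\le7n\delta$. Define
$$f_i(w)=\langle w,g_i\rangle\,\mathbf 1\{\max_j|\langle w,g_j\rangle|\le B\}.$$
Negating $g_i$ shows that $f_i(u^{(i)})$ is symmetric. Its positive and negative parts thus have a common mean $A\le1/\sqrt{2\pi}$. Both parts of $f_i$ are bounded by $B$, so integrating the DP inequalities gives
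$$\mathbb Ef_i(u)\le(e^\varepsilon-e^{-\varepsilon})A+2B\delta\le\varepsilon+2B\delta.$$
Since $U\mathbf 1_{\mathcal G}=\sum_if_i(u)$, Cauchy–Schwarz and (9) yield
$$\frac T{20\alpha}\le n(\varepsilon+2B\delta)+\sqrt{7n\delta}\Big(\frac T{5\alpha}+\sqrt n\Big).$$
Here $\sqrt{7n\delta}\le1/8$ and $2B\delta+\sqrt{7\delta}\le5\sqrt\delta\le5\varepsilon$. Therefore $T/(40\alpha)\le6n\varepsilon$. ∎

### 5.2 The remaining terms

These follow from standard arguments (compare [KV18]), which we include to cover our parameter range.

**Lemma 5.2.** *Let $\delta\le\min\{\varepsilon^2,\beta\}$. Suppose an $(\varepsilon,\delta)$-DP estimator is accurate for two distributions whose means are more than $2\alpha$ apart and whose total variation distance is at most $p$. Then $n\ge b/(12\varepsilon p)$.*

*Proof.* The two samples can be coupled to differ in at most $4np$ records with probability at least $3/4$. Apply group privacy to the ball of radius $\alpha$ around the first mean. Since $\delta/\varepsilon\le\sqrt\delta\le\sqrt\beta$,
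$$0.74\le e^{4\varepsilon np}(\beta+\sqrt\beta)\le1.1\sqrt\beta\,e^{4\varepsilon np}.$$
Thus $4\varepsilon np\ge b/2-0.4\ge b/3$. ∎

*Proof of Theorem 1.2.* We bound $n$ below by each term of $N(1)$.

For the first term, use the prior $\mathcal N(0,\Sigma/n)$. The posterior covariance is $\Sigma/(2n)$. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure, by Anderson's inequality. Accuracy therefore forces $\Pr[\|\Sigma^{1/2}g\|^2>2n\alpha^2]\le\beta$ for $g\sim\mathcal N(0,I)$. The Paley–Zygmund inequality gives $\Pr[\|\Sigma^{1/2}g\|^2>\operatorname{tr}\Sigma/2]\ge1/12$, and the first coordinate gives $\Pr[\|\Sigma^{1/2}g\|^2>\sigma_1^2b/2]>\beta$. Hence $4n\alpha^2\ge\max\{\operatorname{tr}\Sigma,\sigma_1^2b\}$.

For the second term, Theorem 5.1 gives $n=\Omega(T/(\alpha\varepsilon))$. Lemma 5.2, with means $0$ and $3\alpha e_1$ and $p=2\alpha/\sigma_1$, gives $n\ge\sigma_1b/(24\alpha\varepsilon)$.

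For the third term, compare the sample with the all-zero data set by group privacy. On the latter, the probability of an output within $\alpha$ of $\mu$ tends to zero as $\|\mu\|\to\infty$. Hence $0.99\le e^{n\varepsilon}\sqrt\delta$, which gives $n\varepsilon\ge\frac13\log\frac1\delta\ge\frac16\log\frac1{\delta\beta}$. ∎

### 5.3 Subgaussian distributions

**Proposition 5.3.** *If Theorem 4.1(b) holds with a factor $\kappa=\kappa(\varepsilon)$, then $\kappa=\Omega(\sqrt{\log(1/\varepsilon)})$ as $\varepsilon\to0$.*

*Proof.* Take $d=1$, $\Sigma=1$, $\varepsilon\le1/10$, $\beta=1/100$ and $\delta=\varepsilon^3$. Put $r=\sqrt{\log(1/\varepsilon)}$ and $\alpha=\varepsilon r/3$. By [KS98], a Bernoulli$(\varepsilon)$ variable has proxy $(1-2\varepsilon)/(2\log\frac{1-\varepsilon}\varepsilon)\le1/r^2$. So both the constant $0$ and $r$ times this variable have proxy 1. Their means differ by $3\alpha$, and their total variation distance is $\varepsilon$. Lemma 5.2 gives $n=\Omega(\varepsilon^{-2})$. On the other hand, $N(\kappa)=O(\kappa/(r\varepsilon^2))+o(\varepsilon^{-2})$. Therefore $\kappa=\Omega(r)$. ∎

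## 6 Conclusion and future work

For Gaussians with any known covariance, and $\delta$ in the range of Theorem 1.2, the private sample complexity is $\Theta(N(1))$. In particular, $\delta$ enters only through the additive term $\log(1/\delta)/\varepsilon$. The same rate holds for subgaussian data, in polynomial time, when $\varepsilon$ is constant or $\alpha\gtrsim\sigma_1$.

Three questions remain when both $\varepsilon$ and $\alpha/\sigma_1$ are small. Can $\kappa=1$ be attained for Gaussians in polynomial time? Can the subgaussian estimator of Theorem 4.1(b) be made efficient? And since Proposition 5.3 concerns only the worst covariance, what is the exact subgaussian rate for each $\Sigma$?

## A Omitted proofs of Section 2

**Proof of Lemma 2.3.** Let $u'$ be an independent copy of $u$. By Jensen's inequality and symmetry, the expectation is at most
$$\mathbb E\cosh\big(\lambda(f(u)-f(u'))\big)\le\mathbb E\cosh\big(\lambda\ell(u-u')\big)\le e^{\lambda^2\ell^2}.\qquad∎$$

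**Proof of Lemma 2.4.** Let $A(v)=\sum_i\xi_i\phi(\langle v,Y_i\rangle)$, and define $A'$ with the same signs and independent copies of the $Y_i$. The map $f\mapsto\exp\max_Vf$ is convex. By Jensen's inequality and symmetry, the left side is at most
$$\mathbb E\exp\max_V[g+\lambda(A-A')]\le\mathbb E\exp\max_V[g+2\lambda A].$$

We remove $\phi$ one index at a time. Condition on everything except $\xi_i$, write $t(v)=\langle v,Y_i\rangle$, and collect the other terms in $r(v)$. Put
$$A_\pm=\max_V[r\pm2\lambda\phi(t)],\qquad B_\pm=\max_V[r\pm2\lambda t].$$
Since $|\phi(t)|\le|t|$, we have $\max\{A_+,A_-\}\le\max\{B_+,B_-\}$. Since $\phi$ is 1-Lipschitz,
$$A_++A_-\le\max_{v,v'}\big[r(v)+r(v')+2\lambda|t(v)-t(v')|\big]=B_++B_-.$$
So $(B_+,B_-)$ weakly majorizes $(A_+,A_-)$. The exponential is convex and increasing, which gives $e^{A_+}+e^{A_-}\le e^{B_+}+e^{B_-}$. ∎

**Proof of Lemma 2.5.** Let $\Xi(y)=\mathbb E_{u\sim\mathcal N(w_0,D)}e^{\langle u,y\rangle-s\|u\|^2/2}$. By Fubini's theorem, $\mathbb E\,\Xi(y)\le1$. For any $w$, change measure to $\mathcal N(w,D)$ and apply Jensen's inequality:
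$$\log\Xi(y)\ge\langle w,y\rangle-\tfrac s2\big(\|w\|^2+\operatorname{tr}D\big)-\tfrac12(w-w_0)^\top D^{-1}(w-w_0).$$
Take the supremum over $\|w\|\le r$, exponentiate, and take expectations. ∎
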